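# Sharp High-Probability Bounds for Benign Overfitting of Constant-Stepsize SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaged stochastic gradient descent (SGD) with a constant stepsize can generalize in overparameterized linear regression without explicit regularization. Zou, Wu, Braverman, Gu and Kakade (2021) characterized its *expected* excess risk through the covariance spectrum. We characterize the *quantiles* of this risk, for the same algorithm and the same stepsizes.

Given $4+\varepsilon$ moments, their bound extends to probability $1-\delta$ with two corrections and no dependence on the dimension or the smallest eigenvalue. The effective dimension gains an additive $\log(1/\delta)$. The noise level gains a term of order $\log(1/\delta)\,\delta^{-a}/N$, where $N$ is the sample size. For sub-Gaussian data, $a$ is of the order of the stepsize times the *largest* eigenvalue. For every Gaussian instance and every $\delta$ between $e^{-N}$ and a constant, we prove a lower bound of the same form, which matches up to absolute constants in the prefactor and in $a$. This locates the confidence level at which averaged SGD stops being a sub-Gaussian estimator. We also show that the lower bound of Zou et al. holds for typical runs, and we extend the upper bound to tail averaging.

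## 1 Introduction

Overparameterized models often predict well with little explicit regularization, and linear regression is the basic setting in which to study this. For the minimum-norm interpolator and for ridge regression, sharp spectral risk bounds hold with high probability (Bartlett et al., 2020; Tsigler and Bartlett, 2023).

For SGD, the corresponding bounds of Zou et al. (2021) hold in expectation, as do the later refinements known to us (see Section 3). For a single run they give only Markov's inequality, which costs a factor $1/\delta$. Part of this loss is real: with a constant stepsize, the iterates can be heavy-tailed even on Gaussian data (Gürbüzbalaban et al., 2021). We determine how large the loss is.

**SGD for linear regression.** Let $x$ take values in a separable Hilbert space $\mathcal H$, let $y$ be real, and let $L(w)=\frac12\mathbb E(y-\langle w,x\rangle)^2$ have minimizer $w^*$. Given i.i.d. samples and a deterministic $w_0$, the algorithm computes
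$$w_t=w_{t-1}+\gamma\,(y_t-\langle w_{t-1},x_t\rangle)\,x_t,\qquad \bar w_N=\frac1N\sum_{t=0}^{N-1}w_t .$$
We study the random variable $\mathcal E_N=L(\bar w_N)-L(w^*)$.

**Our contributions.**

1. Theorem 2.1 strengthens the main theorem of Zou et al. to a bound at every confidence level. It covers their whole stepsize range, so the stepsize need not depend on $\delta$ or $N$. Features may be unbounded and the model misspecified. It needs slightly more than their fourth moments, and this is necessary (Appendix A).
2. Theorem 2.2 shows that every term of the bound is needed, for each Gaussian instance separately.
3. Theorem 2.3 gives conditions under which, with high probability, the risk lies within constant factors of their bound on both sides.

The main technical step is a dimension-free stability lemma for high moments of the iterates' risk. For sub-Gaussian data it reaches order $c/(\gamma\lambda_1)$, where $\lambda_1$ is the largest covariance eigenvalue.

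**Notation.** We write $\|\cdot\|$ for the Hilbert or operator norm, $\|\cdot\|_F$ for the Hilbert–Schmidt norm, and $\|v\|_A^2=\langle v,Av\rangle$. Positive constants $c,C$ may change between lines, while numbered constants are fixed. They depend only on $K$ and $\min\{q,3\}$ from Assumption 2.4, and in Theorem 2.3 also on $\beta$. For Gaussian data they are absolute.

## 2 Main Results

### 2.1 Benign Overfitting of SGD with High Probability

Put $\xi=y-\langle w^*,x\rangle$ and $\eta_t=w_t-w^*$. Optimality gives $\mathbb E[\xi x]=0$. The first three assumptions follow Zou et al.

**Assumption 2.1 (Regularity).** The operator $H=\mathbb E[xx^\top]$ is positive definite with finite trace, $\mathbb Ey^2<\infty$, and $w^*$ exists.

**Assumption 2.2 (Fourth moment).** For some $\alpha\ge3/2$ and all positive semidefinite (PSD) $A$, we have $\mathbb E[xx^\top Axx^\top]\preceq\alpha\operatorname{tr}(HA)H$.

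**Assumption 2.3 (Noise).** $\mathbb E[\xi^2xx^\top]\preceq\sigma^2H$.

The condition $\alpha\ge3/2$ is automatic in dimension at least two (Appendix A). We add one assumption.

**Assumption 2.4 (Higher moments).** There are $q\in(2,\infty]$ and $K\ge1$ such that, for all $v\in\mathcal H$ and all real $k\in[2,q]$,
$$\|\langle v,x\rangle^2\|_{L^k}\le Kk\|v\|_H^2,\qquad \|\xi\langle v,x\rangle\|_{L^k}\le Kk\,\sigma\|v\|_H .$$

The case $k=2$ already follows from Assumptions 2.2 and 2.3, and $q$ may be arbitrarily close to $2$. Sub-Gaussian whitened features and noise give $q=\infty$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H$, with eigenvectors $v_i$. Let $k^*$ be the number of eigenvalues that are at least $1/(\gamma N)$. The subscripts $0{:}k$ and $k{:}\infty$ restrict an operator to the eigenvectors with $i\le k$ and $i>k$. Define
$$\mathrm{EffectiveBias}=\frac{\|\eta_0\|^2_{H^{-1}_{0:k^*}}}{\gamma^2N^2}+\|\eta_0\|^2_{H_{k^*:\infty}},\qquad D=k^*+N^2\gamma^2\sum_{i>k^*}\lambda_i^2,$$
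$$\sigma_{\rm eff}^2=\sigma^2+\frac{\|\eta_0\|^2_{I_{0:k^*}}}{\gamma N}+\|\eta_0\|^2_{H_{k^*:\infty}} .$$
For $\gamma<1/(\alpha\operatorname{tr}H)$, the main theorem of Zou et al. gives
$$\mathbb E\,\mathcal E_N\le2\,\mathrm{EffectiveBias}+\frac{4\alpha}{1-\gamma\alpha\operatorname{tr}H}\cdot\sigma_{\rm eff}^2\frac DN .$$
To describe the quantiles we also need
$$r_0^2=\sigma^2+\|\eta_0\|_H^2,\qquad f=\min\{1,N\gamma\lambda_1\},\qquad \rho=\gamma\lambda_1+1/q,$$
$$\mathrm{EffectiveVar}(\delta;a)=\left(\sigma_{\rm eff}^2+\frac{r_0^2\log(1/\delta)}{N\,\delta^{a}}\right)\frac{D+f^2\log(1/\delta)}{N}.$$

**Theorem 2.1 (High-probability upper bound).** Let Assumptions 2.1–2.4 hold and let $0<\gamma\le1/(\alpha\operatorname{tr}H)$. For all $N\ge1$ and $\delta\in(0,1/2]$, with probability at least $1-\delta$,
$$\mathcal E_N\le\mathrm{EffectiveBias}+C\cdot\mathrm{EffectiveVar}(\delta;C\rho).$$

The bias is unaffected by $\delta$. The term $f^2\log(1/\delta)$ is the usual deviation of a Gaussian quadratic form. The term containing $\delta^{-a}$ accounts for rare bursts in which the iterates become large. A burst is short, so averaging discounts it by an extra factor $1/N$.

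**Lower bounds.** A *Gaussian instance* has $x\sim\mathcal N(0,H)$ and independent noise $\xi\sim\mathcal N(0,\sigma^2)$, with $\sigma\ge0$. It satisfies the assumptions with $\alpha=3$, $K=2$ and $q=\infty$, so $\rho=\gamma\lambda_1$.

**Theorem 2.2 (Quantile lower bound).** There is an absolute constant $c>0$ with the following property. For every Gaussian instance, every $w_0$, every $0<\gamma\le1/(3\operatorname{tr}H)$ and every $\delta\in[e^{-N},c]$, with probability at least $\delta$,
$$\mathcal E_N\ge c\cdot\mathrm{EffectiveBias}+c\cdot\mathrm{EffectiveVar}(\delta;c\gamma\lambda_1).$$

For typical runs we can replace Gaussianity by the kind of condition that Zou et al. use for their lower bound.

**Assumption 2.5 (Nondegeneracy).** The noise $\xi$ is independent of $x$, with mean zero and variance $\sigma^2$. For some $\beta\in(0,1]$ and all PSD $A$, we have $\mathbb E[xx^\top Axx^\top]-HAH\succeq\beta\operatorname{tr}(HA)H$.

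Gaussian instances satisfy this with $\beta=1$.

**Theorem 2.3 (Two-sided bound for typical runs).** In the setting of Theorem 2.1, let Assumption 2.5 hold and let $N\ge2$. Suppose that
$$f^2\log(1/\delta)\le cD\qquad\text{and}\qquad r_0^2\log(1/\delta)\,\delta^{-C\rho}\le cN\sigma_{\rm eff}^2 .$$
Then, with probability at least $1-\delta$,
$$c\Big(\mathrm{EffectiveBias}+\sigma^2_{\rm eff}\frac DN\Big)\le\mathcal E_N\le C\Big(\mathrm{EffectiveBias}+\sigma^2_{\rm eff}\frac DN\Big).$$

**Special cases.** Theorems 2.1 and 2.2 locate the end of the sub-Gaussian regime.

**Corollary 2.4 (Critical confidence level).** In the setting of Theorem 2.1, let $q=\infty$ and $\|\eta_0\|_H\le\sigma$. Put
$$u^*=\frac{\log(1+N\gamma\lambda_1)}{\gamma\lambda_1},\qquad \Gamma(\delta)=\sigma^2\,\frac{D+f^2\log(1/\delta)}N .$$

1. If $\log(1/\delta)\le cu^*$, then $\mathcal E_N\le\mathrm{EffectiveBias}+C\,\Gamma(\delta)$ with probability at least $1-\delta$.
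2. For a Gaussian instance, if $\log(1/\delta)=Au^*$ and $\delta\in[e^{-N},c]$, then $\mathcal E_N\ge cA(1+N\gamma\lambda_1)^{cA-1}\,\Gamma(\delta)$ with probability at least $\delta$.

Thus $\operatorname{tr}H$ limits the stepsize, while $\lambda_1$ limits the confidence that this stepsize can deliver.

**Corollary 2.5 (Example spectra).** Fix an instance satisfying Assumptions 2.1–2.4, an initialization, and $\gamma=1/(\alpha\operatorname{tr}H)$. Let $\nu>1$. For large $N$, with probability at least $1-N^{-c}$:

1. if $\lambda_i=i^{-\nu}$, then $\mathcal E_N=O(N^{-1+1/\nu})$;
2. if $\lambda_i=i^{-1}\log^{-\nu}(i+1)$, then $\mathcal E_N=O(\log^{-\nu}N)$;
3. if $\lambda_i=e^{-i}$, then $\mathcal E_N=O(\log N/N)$.

If the instance is Gaussian, then $\mathcal E_N\ge r_0^2$ with probability at least $N^{-C/(\gamma\lambda_1)}$ for large $N$.

These are the rates that Zou et al. obtain in expectation, with no additional logarithm. The last statement shows that a polynomial failure probability is unavoidable.

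### 2.2 Comparisons to OLS and Ridge Regression

Wu et al. (2025) compare SGD with ridge regression instance by instance, and note that they must set an expectation bound against a high-probability bound. Theorems 2.1 and 2.3 allow such comparisons in probability on both sides for averaged SGD.

The methods do differ in reliability. For Gaussian features, the bounds of Tsigler and Bartlett (2023) for ridge regression and minimum-norm ordinary least squares (OLS) hold with probability $1-e^{-cN}$ over the design, provided their critical index is at most $cN$. In the noiseless model they bound the risk itself. By Corollary 2.5, SGD at a fixed stepsize ends up worse than its initialization with polynomial probability, even without noise.

## 3 Further Related Work

**Bounds in expectation.** The analysis of averaging goes back to Polyak and Juditsky (1992). Non-asymptotic bounds for least squares appear in Bach and Moulines (2013), Dieuleveut and Bach (2016) and Jain et al. (2018). The spectral theory of Zou et al. (2021) was extended to last iterates by Wu et al. (2022), simplified by Meterez et al. (2025), and sharpened for tail averaging by Zhao, Li and Gu (2026). These spectral results all concern the expected risk.

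**Bounds in probability.** The closest precedent we know is the higher-moment analysis of Bach and Moulines (2013). In dimension $d$, with $\|x\|\le R$, it multiplies the whole $d/N$ bound by a power of $1/\delta$. The exponent is proportional to $\gamma R^2\ge\gamma\operatorname{tr}H$. Our bound is spectral and confines the power of $1/\delta$ to a lower-order term. For sub-Gaussian data, its exponent has the correct order $\gamma\lambda_1$.

Mou et al. (2020) and Durmus et al. (2022) treat averaged linear stochastic approximation in finite dimension, with bounds that depend on a contraction rate. Lou, Zhu and Wu (2022) prove a sub-Gaussian plus polynomial bound in low dimension with decaying stepsizes. Li et al. (2025) prove one for constant stepsizes under strong convexity. Lei, Shi and Guo (2017) give high-probability rates in kernel spaces that do not resolve the spectrum.

That constant stepsizes cause polynomial tails is known (Durmus et al., 2021; Gürbüzbalaban et al., 2021). Theorem 2.2 quantifies the effect for the averaged iterate, at finite $N$ and for each spectrum.

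**Techniques.** The martingale representation below is standard. Lemma B.2 is a higher-moment form of the convolution equations used for the mean risk (e.g., Paquette et al., 2021). Lemma B.3 uses Fuk–Nagaev truncation (see Nagaev, 1979). Absorbing a martingale's variance into the descent term, as in Lemma B.4, appears in Lei, Shi and Guo (2017). Lemma C.3 uses Cramér's exponential tilting.

## 4 Proof Outline

### 4.1 Preliminaries

Assume $r_0>0$, since otherwise $w_t=w^*$ for all $t$. Put $\theta=\gamma\lambda_1\le2/3$ and $V=N\sigma^2_{\rm eff}$. Then
$$D=\sum_i\min\{1,N\gamma\lambda_i\}^2,\qquad V=N\sigma^2+\sum_i\lambda_i\langle v_i,\eta_0\rangle^2\min\Big\{N,\frac1{\gamma\lambda_i}\Big\}.$$
Let $\mathbb E_t$ denote expectation given the first $t$ samples. The whitened gradient noise
$$\zeta_t=H^{-1/2}\big[\xi_tx_t-(x_tx_t^\top-H)\eta_{t-1}\big]$$
is a martingale difference, and $\eta_t=(I-\gamma H)\eta_{t-1}+\gamma H^{1/2}\zeta_t$.

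In infinite dimension, $\zeta_t$ is a sequence of coordinates that need not lie in $\mathcal H$. We use only $\langle v,\zeta_t\rangle$ for $v\in\mathcal H$ and $A\zeta_t$ for Hilbert–Schmidt $A$. Both are defined as $L^2$ limits by Lemma B.1(1).

### 4.2 The Bias-Variance Decomposition

Define
$$m_t=H^{1/2}(I-\gamma H)^t\eta_0,\qquad G_k=\gamma H(I-\gamma H)^k,\qquad F_t=I-(I-\gamma H)^{N-t}.$$
Unrolling the recursion gives $H^{1/2}\eta_t=m_t+\phi_t$, where $\phi_t=\sum_{j=1}^tG_{t-j}\zeta_j$. Summing over $0\le t<N$ gives
$$\mathcal E_N=\frac{\|b+M\|^2}{2N^2},\qquad b=\sum_{t<N}m_t,\qquad M=\sum_{t=1}^NF_t\zeta_t.\tag{1}$$
For $a\in(0,1]$ we have $\frac12\min\{1,na\}\le1-(1-a)^n\le\min\{1,na\}$. Hence
$$\tfrac14\,\mathrm{EffectiveBias}\le\frac{\|b\|^2}{N^2}\le\mathrm{EffectiveBias},\qquad\|F_t\|_F^2\le D,\qquad\|F_t\|\le f.\tag{2}$$

### 4.3 Bounding the Variance Error

The size of $\zeta_{t+1}$ depends on the current iterate. We track it through
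$$r_t^2=\sigma^2+\|\eta_t\|_H^2,\qquad s_t=\sigma+\|m_t\|+\|\phi_t\|,\qquad S=\sum_{t<N}s_t^2 .$$
With $\ell_t=(\sigma+\|m_t\|)^2$, we have
$$s_t^2\le\tfrac98\|\phi_t\|^2+9\ell_t,\qquad\ell_t\le2r_0^2,\qquad\sum_{t<N}\ell_t\le2V,\qquad V\ge r_0^2\min\{N,1/\theta\}.\tag{3}$$
Since $\|G_k\|\le\min\{\theta,1/(k+1)\}$, the kernel satisfies
$$\alpha\sum_{k\ge0}\|G_k\|_F^2=\alpha\sum_i\frac{\gamma\lambda_i}{2-\gamma\lambda_i}\le\frac34,\qquad\sum_{k\ge0}\|G_k\|^2\le2\theta.\tag{4}$$

The upper bound has three steps. First, we bound $\sum_t\mathbb Es_t^{2p}$. In the leading term of the moment recursion, $p$ multiplies only the second sum in (4), which lets $p$ grow to order $1/\theta$. Second, an energy inequality turns this into a high-probability bound on $S$. Third, a stopping argument bounds $\|M\|$. Appendix B gives the details, and Appendix C proves the lower bounds.

## 5 The Effect of Tail-Averaging

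**Theorem 5.1 (Upper bound with tail averaging).** Let $0\le n_0\le N$. Theorem 2.1 also holds for $\frac1N\sum_{t=n_0}^{n_0+N-1}w_t$, with $\eta_0$ replaced by $(I-\gamma H)^{n_0}\eta_0$ in $\mathrm{EffectiveBias}$ only.

*Proof.* Equation (1) holds with $b=\sum_{t=n_0}^{n_0+N-1}m_t$ and with the filters
$$F_t=(I-\gamma H)^{\max\{n_0-t,0\}}-(I-\gamma H)^{n_0+N-t},\qquad1\le t\le n_0+N .$$
These satisfy (2) with the modified bias. The proof of Theorem 2.1 uses no other property of $b$ and $F_t$. Apply it at horizon $n_0+N$, where $V$ at most doubles. ∎

## 6 Discussion

Averaging gives constant-stepsize SGD sub-Gaussian deviations up to a critical confidence level, and polynomial deviations beyond it. Two questions remain open.

**The constant in the exponent.** For Gaussian data, we determine the exponent of $1/\delta$ only up to an absolute factor. This fixes the critical value of $\log(1/\delta)$ up to a constant. Beyond that value, our upper and lower bounds on a quantile can differ by a power of $1/\delta$.

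**Sharpness for tail averaging.** Theorem 5.1 does not capture the damping of initialization variance that Zhao, Li and Gu (2026) found in expectation. We claim no matching lower bound for it.

## References

- Bach, Moulines (2013). Non-strongly-convex smooth stochastic approximation with convergence rate O(1/n). *NeurIPS*.
- Bartlett, Long, Lugosi, Tsigler (2020). Benign overfitting in linear regression. *PNAS*.
- Dieuleveut, Bach (2016). Nonparametric stochastic approximation with large step-sizes. *Ann. Statist.*
- Durmus, Moulines, Naumov, Samsonov, Scaman, Wai (2021). Tight high probability bounds for linear stochastic approximation with fixed stepsize. *NeurIPS*.
- Durmus, Moulines, Naumov, Samsonov (2022). Finite-time high-probability bounds for Polyak–Ruppert averaged iterates of linear stochastic approximation. arXiv:2207.04475.
- Gürbüzbalaban, Şimşekli, Zhu (2021). The heavy-tail phenomenon in SGD. *ICML*.
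- Jain, Kakade, Kidambi, Netrapalli, Sidford (2018). Parallelizing stochastic gradient descent for least squares regression. *JMLR*.
- Lei, Shi, Guo (2017). Convergence of unregularized online learning algorithms. arXiv:1708.02939.
- Li, Lou, Schmidt-Hieber, Wu (2025). Statistical guarantees for high-dimensional stochastic gradient descent. arXiv:2510.12013.
- Lou, Zhu, Wu (2022). Beyond sub-Gaussian noises: sharp concentration analysis for stochastic gradient descent. *JMLR*.
- Meterez, Morwani, Oncescu, Wu, Pehlevan, Kakade (2025). A simplified analysis of SGD for linear regression with weight averaging. arXiv:2506.15535.
- Mou, Li, Wainwright, Bartlett, Jordan (2020). On linear stochastic approximation: fine-grained Polyak–Ruppert and non-asymptotic concentration. *COLT*.
- Nagaev (1979). Large deviations of sums of independent random variables. *Ann. Probab.*
- Paquette, Lee, Pedregosa, Paquette (2021). SGD in the large: average-case analysis, asymptotics, and stepsize criticality. *COLT*.
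- Polyak, Juditsky (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*
- Rio (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.*
- Tsigler, Bartlett (2023). Benign overfitting in ridge regression. *JMLR*.
- Wu, Bartlett, Kakade, Lee, Yu (2025). Risk comparisons in linear regression: implicit regularization dominates explicit regularization. arXiv:2509.17251.
- Wu, Zou, Braverman, Gu, Kakade (2022). Last iterate risk bounds of SGD with decaying stepsize for overparameterized linear regression. arXiv:2110.06198.
- Zhao, Li, Gu (2026). Settling the burn-in gap: sharp risk bounds for tail-averaged SGD in linear regression. arXiv:2611.13383.
- Zou, Wu, Braverman, Gu, Kakade (2021). Benign overfitting of constant-stepsize SGD for linear regression. arXiv:2103.12692.

## Appendix A: Discussion of the Assumptions

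**The bound $\alpha\ge3/2$.** Let $z\in\mathbb R^2$ consist of two whitened coordinates of $x$. The fourth moment condition gives $\mathbb E\langle v,z\rangle^4\le\alpha$ for unit $v$. Averaging over the unit circle yields $\alpha\ge\frac38\mathbb E\|z\|^4\ge\frac32$.

**Sub-Gaussian data.** Suppose $\|\langle v,x\rangle\|_{L^k}\le K'\sqrt k\|v\|_H$ and $\|\xi\|_{L^k}\le K'\sqrt k\,\sigma$ for all $k\ge2$. Then Cauchy–Schwarz gives Assumption 2.4 with $q=\infty$ and $K=2K'^2$. No independence is needed.

**Necessity of $q>2$ and of the term $1/q$.** Let $2\le q<\infty$, $N\ge2$ and $\delta\le1/16$. Take $x$ uniform on $\{\pm1\}$ and $w_0=w^*$. Let $\xi$ be independent and symmetric, with $|\xi|=(N/(8\delta))^{1/q}$ with probability $8\delta/N$, and $\xi=0$ otherwise. The moment bounds hold with $\sigma=K=1$.

With probability at least $2\delta$, exactly one of $\xi_1,\dots,\xi_{N-1}$ is nonzero. In that case
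$$\mathcal E_N\ge\frac{\gamma^2}{2N^2}\Big(\frac N{8\delta}\Big)^{2/q}.$$
For $q=2$ this is $\gamma^2/(16N\delta)$. A bound of the form in Theorem 2.1, with any fixed exponent, is $O(\log(1/\delta)/N)$ as $N\to\infty$. So no such bound follows from Assumptions 2.1–2.3 alone. For $q>2$, letting $\delta\to0$ shows that the exponent must be at least $2/q$.

## Appendix B: Proofs of the Upper Bounds

For a variable $X$ revealed at step $t$, write $|X|_k=(\mathbb E_{t-1}|X|^k)^{1/k}$.

### B.1 Moments of the Gradient Noise

**Lemma B.1.** Put $\bar r=\sigma+\|\eta_{t-1}\|_H\le\min\{s_{t-1},\sqrt2\,r_{t-1}\}$. Let $v$ be determined by the first $t-1$ samples, and let $A$ be a Hilbert–Schmidt function of $H$. Then:

1. $|\langle v,\zeta_t\rangle|_2\le\sqrt\alpha\,\bar r\|v\|$;
2. $|\langle v,\zeta_t\rangle|_k\le2Kk\,\bar r\|v\|$ for $2\le k\le q$;
3. $\big|\|A\zeta_t\|^2\big|_k\le Ck\,\bar r^2(\|A\|_F^2+k\|A\|^2)$ for $1\le k\le q/2$.

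*Proof.* Let $Z=\langle v,H^{-1/2}x_t\rangle$. Then $\langle v,\zeta_t\rangle$ is $\xi_tZ$ minus the centered version of $Z\langle x_t,\eta_{t-1}\rangle$. Part 1 follows from Assumptions 2.2 and 2.3. Part 2 follows from Assumption 2.4 and Cauchy–Schwarz, with a factor $2$ for centering.

For part 3, monotone convergence lets us assume that $A$ has finite rank. For an independent standard Gaussian vector $g$, part 2 gives
$$\mathbb E|g_1|^{2k}\cdot\mathbb E_{t-1}\|A\zeta_t\|^{2k}=\mathbb E_g\mathbb E_{t-1}|\langle Ag,\zeta_t\rangle|^{2k}\le(4Kk\bar r)^{2k}\,\mathbb E\|Ag\|^{2k}.$$
Now use $\|g_1\|_{L^{2k}}\ge c\sqrt k$ and the Gaussian concentration bound $\big\|\|Ag\|\big\|_{L^{2k}}\le\|A\|_F+C\sqrt k\|A\|$. ∎

### B.2 Stability of High Moments

**Lemma B.2.** There are constants $p_0\in(1,\min\{q,3\}/2]$ and $c_0\in(0,1/2]$ with the following property. If $p=p_0$, or if $p$ is an integer with $2\le p\le c_0/\rho$, then
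$$\mathbb E\sum_{t<N}s_t^{2p}\le C^p\,r_0^{2(p-1)}V .$$
Moreover, $\big\|\|M\|^2\big\|_{L^{p_0}}\le C\alpha DV$.

*Proof.* In both cases $2p\le q$, so $h_t=\|s_t^2\|_{L^p}$ is finite by induction. Write $\|\cdot\|_p$ for the $p$-norm of a sequence indexed by $0\le t<N$. By (3), $\|\ell\|_p^p\le2^pr_0^{2(p-1)}V$. For the first claim it therefore suffices to prove $\|h\|_p\le C\|\ell\|_p$.

*The exponent $p_0$.* We use Rio's (2009) inequality: real martingale differences satisfy $\|\sum_jX_j\|_{L^k}^2\le(k-1)\sum_j\|X_j\|_{L^k}^2$ for $k\ge2$.

Interpolating Lemma B.1 between the exponents $2$ and $\min\{q,3\}$ gives
$$|\langle v,\zeta_j\rangle|_{2p}\le\sqrt\alpha\,(6K)^{\iota}s_{j-1}\|v\|,$$
where $\iota\to0$ as $p\downarrow1$. Choose $p=p_0$ so that $(2p_0-1)(6K)^{2\iota}\le10/9$. Apply Rio's inequality in each coordinate and sum with Minkowski's inequality. For deterministic $A_j$ this gives
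$$\Big\|\big\|\textstyle\sum_jA_j\zeta_j\big\|^2\Big\|_{L^{p_0}}\le\frac{10}9\alpha\sum_j\|A_j\|_F^2\,h_{j-1}.\tag{5}$$
By (3), it follows that $h_t\le9\ell_t+\frac54\alpha\sum_{j<t}\|G_{t-1-j}\|_F^2h_j$. By (4), this convolution kernel has mass at most $15/16$. Young's inequality gives $\|h\|_{p_0}\le144\|\ell\|_{p_0}$ and $\|h\|_1\le288V$. The second bound, with (5) for $A_j=F_j$, proves the claim about $M$.

*Integer exponents.* We first bound one martingale step. Fix a vector $z$ and put
$$Y=\|z\|^2,\qquad s=s_{j-1},\qquad a=\|A\|_F^2+p\|A\|^2,\qquad\Delta=2\langle z,A\zeta_j\rangle+\|A\zeta_j\|^2 .$$
Lemma B.1 gives $\mathbb E_{j-1}\Delta\le\alpha\|A\|_F^2s^2$, and $|\Delta|_k\le Ck(\sqrt Y\|A\|s+as^2)$ for $2\le k\le p$. Expand $(Y+\Delta)^p$ and use $\binom pk\le(ep/k)^k$. For a constant $C'\ge1$, with $P=C'p^2\|A\|^2s^2$ and $Q=C'pas^2\ge P$, we obtain
$$\mathbb E_{j-1}(Y+\Delta)^p\le Y^p+pY^{p-1}\alpha\|A\|_F^2s^2+\sum_{k=2}^p2^{-k}\big(Y^{p-k/2}P^{k/2}+Y^{p-k}Q^k\big).$$
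Let $\epsilon=1/(9C')$. Distinguishing whether $P\le Y$, and whether $Q\le\epsilon Y$, shows that
$$Y^{p-k/2}P^{k/2}\le Y^{p-1}P+P^p,\qquad Y^{p-k}Q^k\le\epsilon Y^{p-1}Q+(Q/\epsilon)^p .$$
Hence, with $a'=\frac{10}9\alpha\|A\|_F^2+(C'+1)p\|A\|^2$,
$$\mathbb E_{j-1}\|z+A\zeta_j\|^{2p}\le Y^p+pY^{p-1}a's^2+(Cpas^2)^p.\tag{6}$$

Let $a_k,a'_k$ be these coefficients for $A=G_k$. Fix $t$, and let $n_j$ be the $L^p$ norm of $\|\sum_{i\le j}G_{t-i}\zeta_i\|^2$. By (6) and Hölder's inequality,
$$n_j^p\le(n_{j-1}+a'_{t-j}h_{j-1})^p+(Cp\,a_{t-j}h_{j-1})^p .$$
Induction, using Minkowski's inequality in $\mathbb R^2$, gives
$$\big\|\|\phi_t\|^2\big\|_{L^p}\le\sum_{j<t}a'_{t-1-j}h_j+Cp\Big(\sum_{j<t}a_{t-1-j}^ph_j^p\Big)^{1/p}.$$
By (3) and Young's inequality,
$$\|h\|_p\le9\|\ell\|_p+\tfrac98\big(\|a'\|_1+Cp\|a\|_p\big)\|h\|_p .$$
Since $p\theta\le c_0$, (4) gives $\frac98\|a'\|_1\le\frac{15}{16}+Cc_0$ and $\|a\|_1\le2$. Also $\|a\|_\infty\le\theta\gamma\operatorname{tr}H+p\theta^2\le2\theta$. Therefore
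$$p\|a\|_p\le2p^{1/p}(p\theta)^{1-1/p}\le4\sqrt{c_0}.$$
For small $c_0$, the coefficient of $\|h\|_p$ on the right is at most $31/32$. Thus $\|h\|_p\le288\|\ell\|_p$. ∎

### B.3 A Martingale Inequality

**Lemma B.3.** Let $\nu>1$ and $\nu'=\min\{\nu,2\}$. Let $X_1,\dots,X_N$ be real martingale differences with $|X_t|_k\le k\tau_t$ for all $k\in[\nu',\nu]$, where $\tau_t$ is predictable. Let $u,T>0$ and $0<\mu\le e^{-u/\nu}/(6T)$. Outside an event of probability at most $4e^{-u}$, the inequality $\sum_t\tau_t^\nu\le T^\nu$ implies
$$\mu\max_{n\le N}\Big|\sum_{t\le n}X_t\Big|\le u+30\sum_t(\mu\tau_t)^{\nu'}.$$

*Proof.* Multiply $X_t$ and $\tau_t$ by the predictable indicator of $\sum_{i\le t}\tau_i^\nu\le T^\nu$. We may then assume that $\sum_t\tau_t^\nu\le T^\nu$ always holds, and in particular $\mu\tau_t\le1/6$.

Put $j=\max\{2,\lfloor\nu\rfloor\}\ge2\nu/3$. By Markov's inequality, the probability that some $\mu X_t$ exceeds $j/2$ is at most $(3\mu T)^\nu\le e^{-u}$. For all real $x$,
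$$e^{\min\{x,j/2\}}\le\begin{cases}1+x+|x|^\nu,&\nu<2,\\ 1+x+2\sum_{k=2}^j|x|^k/k!,&\nu\ge2.\end{cases}$$
Since $k^k/k!\le e^k$, both cases give $\mathbb E_{t-1}e^{\min\{\mu X_t,j/2\}}\le\exp(30(\mu\tau_t)^{\nu'})$. The maximal inequality for nonnegative supermartingales bounds the truncated sums outside a further event of probability $e^{-u}$. Repeat the argument for $-X_t$. ∎

**Choice of parameters.** Fix $u\ge2$. Let $p=\lfloor\min\{u,c_0/\rho\}\rfloor$ if this is at least $2$, and let $p=p_0$ otherwise. Then
$$p_0\le p\le u,\qquad p\theta\le1,\qquad u/p\le2+2\rho u/c_0 .$$
By Lemma B.2 and Markov's inequality, the event
$$\Omega_1=\Big\{\sum_{t<N}s_t^{2p}\le\Lambda^p\Big\},\qquad\Lambda=C\,r_0^{2(1-1/p)}V^{1/p}e^{u/p},$$
has probability at least $1-e^{-u}$. Define
$$J=u\Lambda e^{u/p},\qquad B=B(u)=r_0^2\,u\,e^{C_1\rho u},\qquad C_1=\frac6{c_0(1-1/p_0)} .$$
Using $u^{1/p}\le e^{u/p}$, we get
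$$J\le CV^{1/p}(r_0^2u)^{1-1/p}e^{3u/p}\le CV^{1/p}B^{1-1/p}\le C(V+B).\tag{7}$$

We use Lemma B.3 in two forms, with $\tau$ deterministic. Each conclusion holds on $\Omega_1$, outside an event of probability at most $4e^{-u}$.

**(Q) Quadratic increments.** Suppose $|X_t|_k\le k\tau s_{t-1}^2$ for $1\le k\le p$. For fixed $\kappa\in(0,1]$,
$$\max_n\Big|\sum_{t\le n}X_t\Big|\le\tau\big(6J/\kappa+30\kappa^{p_0-1}S\big).$$
To see this, take $\nu=p$, $T=\tau\Lambda$ and $\mu=\kappa e^{-u/p}/(6T)$, and note that $\mu\tau s_{t-1}^2\le\kappa$ on $\Omega_1$.

**(L) Linear increments.** Suppose $|X_t|_k\le k\tau s_{t-1}$ for $2\le k\le2p$. For fixed $W\ge J$, the inequality $S\le W$ implies
$$\max_n\Big|\sum_{t\le n}X_t\Big|\le11\tau\sqrt{uW}.$$
Here take $\nu=2p$, $T=\tau\sqrt\Lambda$ and $\mu=\sqrt{u/W}/(6\tau)$.

### B.4 Bounding the Cumulative Noise

**Lemma B.4.** There is $C_2\ge1$ such that $W=C_2(V+B)$ satisfies $W\ge J$, and $\Omega=\Omega_1\cap\{S\le W\}$ has probability at least $1-5e^{-u}$. On $\Omega$, we also have $\max_{t<N}s_t^2\le W/u$.

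*Proof.* Let $\Phi_t=\|\eta_t-\mathbb E\eta_t\|^2/\gamma$. By Lemma B.1(1), the bounds $\theta\le2/3$ and $\gamma\alpha\operatorname{tr}H\le1$, and then (3),
$$\mathbb E_{t-1}\Phi_t-\Phi_{t-1}\le-\tfrac43\|\phi_{t-1}\|^2+s_{t-1}^2\le-\tfrac5{27}s_{t-1}^2+11\ell_{t-1}.$$
Put $X_t=\Phi_t-\mathbb E_{t-1}\Phi_t$. Since $\Phi_0=0\le\Phi_N$, summing gives
$$\tfrac5{27}S\le22V+\sum_{t\le N}X_t .$$
Now $X_t$ is $2\langle(I-\gamma H)\phi_{t-1},\zeta_t\rangle$ plus the centered version of $\|(\gamma H)^{1/2}\zeta_t\|^2$. Since $\gamma\operatorname{tr}H+p\theta\le2$, Lemma B.1 shows that (Q) applies with $\tau=C$.

Choose the constant $\kappa$ so that $30\tau\kappa^{p_0-1}\le1/27$. This gives $S\le C(V+J)$, and (7) yields the first claim. Finally, on $\Omega$ we have $s_t^2\le\Lambda\le J/u\le W/u$. ∎

### B.5 Proof of Theorem 2.1

Let $M_n=\sum_{t\le n}F_t\zeta_t$. Then
$$\|M_n\|^2=2\sum_{t\le n}\langle M_{t-1},F_t\zeta_t\rangle+\sum_{t\le n}\|F_t\zeta_t\|^2.\tag{8}$$
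By Lemma B.1(3) and (2), $\mathbb E_{t-1}\|F_t\zeta_t\|^2\le CDs_{t-1}^2$. Since $p\le u$, (Q) applies to the centered squares with $\tau=C(D+f^2u)$. With $\kappa=1$, it bounds the last sum in (8) by $CW(D+f^2u)$ on $\Omega$.

Let $R^2=C_3W(D+f^2u)$. Apply (L) to $\langle M_{t-1},F_t\zeta_t\rangle\mathbf 1\{\|M_{t-1}\|\le R\}$ with $\tau=2KRf$. If $n$ were the first time with $\|M_n\|>R$, then (8) would give
$$R^2<CRf\sqrt{uW}+CW(D+f^2u).$$
This is false for large $C_3$. Hence, with probability at least $1-13e^{-u}$, the event $\Omega$ holds and
$$\|M\|^2\le C(V+B)(D+f^2u),\qquad\Big|\sum_{t\le N}\langle M_{t-1},F_t\zeta_t\rangle\Big|\le CRf\sqrt{uW}.\tag{9}$$
Take $u=\log(13/\delta)\le5\log(1/\delta)$. By (1) and (2), $\mathcal E_N\le\mathrm{EffectiveBias}+\|M\|^2/N^2$, which proves the theorem. ∎

## Appendix C: Proofs of the Lower Bounds

Assume Assumption 2.5. Let $N\ge2$ and $n=\lfloor N/2\rfloor\ge N/3$. The assumption gives
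$$\mathbb E_{t-1}\langle v,\zeta_t\rangle^2\ge\beta r_{t-1}^2\|v\|^2 .$$
For $t\le n$, the $i$th eigenvalue of $F_t$ is at least $\frac14\min\{1,N\gamma\lambda_i\}$. Thus
$$\sum_{t\le N}\mathbb E_{t-1}\|F_t\zeta_t\|^2\ge\frac{\beta D}{16}\sum_{t<n}r_t^2,\qquad\sum_{t\le N}\mathbb E_{t-1}\langle v_1,F_t\zeta_t\rangle^2\ge\frac{\beta f^2}{16}\sum_{t<n}r_t^2.\tag{10}$$
For $a\in(0,1]$, we have $\sum_{t<n}(1-a)^{2t}\ge\min\{1,2na\}/(4a)\ge\frac16\min\{N,1/a\}$. Hence
$$\sum_{t<n}(\sigma^2+\|m_t\|^2)\ge V/6.\tag{11}$$

### C.1 Typical Runs

**Lemma C.1.** There is a constant $\epsilon_0\in(0,1]$ such that, if $B\le\epsilon_0V$, then $\sum_{t<n}r_t^2\ge V/12$ on $\Omega$, outside an event of probability at most $4e^{-u}$.

*Proof.* By (11), $\sum_{t<n}r_t^2\ge V/6+2\sum_{t<n}\langle m_t,\phi_t\rangle$. The last sum equals $\sum_{j=1}^{n-1}\langle z_j,\zeta_j\rangle$, where $z_j=\sum_{t=j}^{n-1}G_{t-j}m_t$.

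Each coordinate of $z_j$ is at most the corresponding coordinate of $m_0$ in absolute value, so $\|z_j\|\le r_0$. By (L), the sum has absolute value at most $Cr_0\sqrt{uW}\le C\sqrt{BW}\le C\sqrt{\epsilon_0}\,V$. ∎

**Proof of Theorem 2.3.** Take $u=\log(25/\delta)$. For a constant $\epsilon\le\epsilon_0$ chosen below, the hypotheses ensure $f^2u\le\epsilon D$ and $B\le\epsilon V$. Then $W\le CV$ and $R^2\le CDV$, and (7) gives $J\le C\epsilon^{1-1/p_0}V$.

Expand $\|b+M\|^2$ using (8), and bound the terms as follows.

- By (L), $|\langle b,M\rangle|\le C\|b\|f\sqrt{uW}\le C\sqrt\epsilon\,(\|b\|^2+DV)$.
- By (9), the first sum in (8) has absolute value at most $C\sqrt\epsilon\,DV$.
- By (10), Lemma C.1 and (Q), the second sum in (8) is at least
$$\beta DV/192-CDV\big(\epsilon^{1-1/p_0}/\kappa+\kappa^{p_0-1}\big).$$

These bounds and (9) hold together with probability at least $1-25e^{-u}$. Choose $\kappa$ small, and then $\epsilon$ small. We obtain $\|b+M\|^2\ge c(\|b\|^2+DV)$, while (9) gives $\|b+M\|^2\le C(\|b\|^2+DV)$. Now apply (1) and (2). ∎

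### C.2 Rare Runs

From now on the instance is Gaussian. Thus $\rho=\theta\le1/3$, and all constants are absolute.

**Lemma C.2 (Constant probability).** For every deterministic $z\in\mathcal H$, with probability at least $c$,
$$\|z+M\|^2\ge c(\|z\|^2+DV).$$

*Proof.* Let $Y=\|z+M\|^2$. Since $\mathbb Er_t^2\ge\sigma^2+\|m_t\|^2$, (10) and (11) give $\mathbb EY\ge\|z\|^2+DV/96$. Lemma B.2 then gives $\|Y\|_{L^{p_0}}\le C\,\mathbb EY$. By Hölder's inequality (the Paley–Zygmund argument),
$$\mathbb P(Y\ge\mathbb EY/2)\ge\Big(\frac{\mathbb EY}{2\|Y\|_{L^{p_0}}}\Big)^{p_0/(p_0-1)}\ge c.\qquad∎$$

**Lemma C.3 (Gaussian deviations).** There is a constant $u_0$ such that, if $u\ge u_0$ and $B(u)\le\epsilon_0V$, then $\|b+M\|^2\ge cf^2uV$ with probability at least $e^{-u}$.

*Proof.* Choose the sign of $v_1$ so that $\langle v_1,b\rangle\ge0$. Let $\chi_t$ be the predictable indicator of the event that $\sum_{j<t}s_j^2\le W$ and $s_{t-1}^2\le W/u$. Put
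$$Y_t=\chi_t\langle v_1,F_t\zeta_t\rangle,\qquad\omega_t^2=\mathbb E_{t-1}Y_t^2,\qquad\psi_t(\mu)=\log\mathbb E_{t-1}e^{\mu Y_t}.$$
Since $\omega_t\ge\chi_tr_{t-1}\|F_tv_1\|$, Lemma B.1 gives
$$|Y_t|_k\le Ck\omega_t\quad(k\ge2),\qquad\omega_t^2\le3f^2W/u,\qquad\sum_t\omega_t^2\le3f^2W .$$
Expanding the exponential shows that $\frac14\mu^2\omega_t^2\le\psi_t(\mu)\le\mu^2\omega_t^2$ whenever $0\le\mu\omega_t\le c$. Take $\mu=\kappa\sqrt{u/W}/f$, with the constant $\kappa$ small enough that this applies to $2\mu$ and that $12\kappa^2\le1/2$.

The variable $Z_\mu=\exp\sum_t(\mu Y_t-\psi_t(\mu))$ has mean one, as does $Z_{2\mu}$. Moreover,
$$Z_\mu^2\le Z_{2\mu}\exp\Big(\sum_t\psi_t(2\mu)\Big)\le Z_{2\mu}\,e^{u/2}.$$
By the Paley–Zygmund inequality, $\mathbb P(Z_\mu\ge1/2)\ge e^{-u/2}/4$. Intersect this event with $\Omega$ and the event of Lemma C.1. For large $u_0$, the intersection has probability at least $e^{-u/2}/4-9e^{-u}\ge e^{-u}$.

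On the intersection, every $\chi_t$ equals $1$. By (10) and $V\le W\le2C_2V$,
$$\mu\langle v_1,M\rangle\ge\frac{\mu^2f^2V}{768}-\log2\ge cu$$
when $u_0$ is large. Hence $\langle v_1,b+M\rangle\ge cf\sqrt{uV}$. ∎

**Lemma C.4 (Bursts).** There are constants $C_4\ge2$ and $c_1>0$ such that, if $C_4/\theta\le u\le N$, then with probability at least $e^{-u}$,
$$\|b+M\|^2\ge c\,r_0^2\,u\,e^{c_1\theta u}(D+u).$$

*Proof.* Let $U_t=\sqrt{\lambda_1}\langle v_1,\eta_t\rangle$. Conditionally on the past,
$$U_t=(1-\theta g^2)U_{t-1}+\theta\,gg'\sqrt{r_{t-1}^2-U_{t-1}^2},$$
where $g,g'$ are independent standard Gaussians. Suppose that $g\ge4/\sqrt\theta$, $|g'|\ge1/\sqrt\theta$ and $g'U_{t-1}\le0$. The two terms then have the same sign, so
$$|U_t|\ge15|U_{t-1}|+4\sqrt{r_{t-1}^2-U_{t-1}^2}\ge4r_{t-1}.$$
This has conditional probability at least $e^{-C_5/\theta}$, for an absolute constant $C_5\ge1$.

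Let $k=\lfloor\theta u/(2C_5)\rfloor$. If $C_4\ge2C_5$, then $\theta u/(4C_5)\le k\le N/2$. With probability at least $e^{-u/2}$, the inequality $|U_t|\ge4r_{t-1}$ holds for all $1\le t\le k$. Since $r_t\ge|U_t|$, we then have, for an absolute $c_1>0$,
$$U_k^2\ge16^kr_0^2\ge e^{2c_1\theta u}r_0^2,\qquad\sum_{t<k}|U_t|\le|U_k|/3 .$$

Condition on such a history and restart at $w_k$, with horizon $N'=N-k\ge N/2\ge1/\theta$. Mark the quantities of the restarted run with primes. Then $b+M=z+M'$, where $z=\sum_{t<k}H^{1/2}\eta_t+b'$ is determined by the history. We have
$$|\langle v_1,z\rangle|\ge\Big(\frac1{2\theta}-\frac13\Big)|U_k|\ge\frac{|U_k|}{3\theta},\qquad V'\ge\frac{U_k^2}\theta,\qquad D'\ge\frac D4 .$$
By Lemma C.2, with conditional probability at least $c$,
$$\|b+M\|^2\ge c\,r_0^2\,e^{2c_1\theta u}\,\theta^{-1}(D+\theta^{-1}).$$
For large $C_4$, this conditional probability is at least $e^{-u/2}$. Finally, use $\theta u\ge1$ and $e^{c_1\theta u}\ge c(\theta u)^2$. ∎

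### C.3 Proof of Theorem 2.2

Put $u=\log(1/\delta)\le N$, which we may assume exceeds a large constant. Let $\tilde B=r_0^2ue^{c_1\theta u}$ and $A=C_4e^{c_1C_4}$.

Call a deterministic quantity *attained* if $\|b+M\|^2$ is at least a constant multiple of it with probability at least $e^{-u}$. The sum of two attained quantities is attained, as one sees by considering the larger one. By (1) and (2), it suffices to show that
$$\|b\|^2+(V+\tilde B)(D+f^2u)$$
is attained. Lemma C.2 shows that $\|b\|^2+DV$ is attained. There are two cases for the rest.

*Case $\tilde B>AV$.* If $\theta u<C_4$, then $u\le C_4\min\{N,1/\theta\}$, and (3) would give $\tilde B\le AV$. So $\theta u\ge C_4$. By Lemma C.4, $\tilde B(D+u)$ is attained, and this is at least half of $(V+\tilde B)(D+f^2u)$.

*Case $\tilde B\le AV$.* Let $\kappa=\min\{1,c_1/C_1,\epsilon_0/A\}$. Then $B(\kappa u)\le\kappa\tilde B\le\epsilon_0V$. Lemma C.3 at level $\kappa u$ shows that $f^2uV$ is attained. This suffices, because $V+\tilde B\le(1+A)V$. ∎

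## Appendix D: Proofs of the Corollaries

**Proof of Corollary 2.4.** Here $\sigma^2\le\sigma_{\rm eff}^2\le r_0^2\le2\sigma^2$. Put $u=\log(1/\delta)$. If $u\le u^*/(C+1)$, then
$$ue^{C\theta u}\le\frac{e^{(C+1)\theta u}-1}\theta\le N,$$
so part 1 follows from Theorem 2.1. If $u=Au^*$, then $\log(1+x)\ge x/(1+x)$ gives $ue^{c\theta u}/N\ge A(1+N\theta)^{cA-1}$. Part 2 follows from Theorem 2.2. ∎

**Proof of Corollary 2.5.** We have $\mathrm{EffectiveBias}\le\|\eta_0\|^2/(\gamma N)$ and $\sigma_{\rm eff}\le r_0$. Since $\rho\le7/6$, taking $\delta=N^{-c}$ with $c$ small gives $\log(1/\delta)\,\delta^{-C\rho}\le N$. Theorem 2.1 then yields $\mathcal E_N=O((D+\log N)/N)$.

For the three spectra, $D$ is $O(N^{1/\nu})$, $O(N\log^{-\nu}N)$ and $O(\log N)$, respectively. For the last claim, apply Theorem 2.2 with $\delta^{-c\theta}=N^2$. ∎
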